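# The Number of States Needed to Approximate an Optimal Control Problem with Uncertain Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sample average approximation turns a control problem with cost $\mathbb E[G(\int r\,dt)]$ into a standard optimal control problem by adding one state per scenario. We ask how accurate a standard problem with $N$ states can be, uniformly over the controls, when its dynamics and terminal cost are chosen freely. Suppose that the control has $m$ components, $r$ has a Lipschitz gradient in the state and control, and $G'$ is Hölder of order $\alpha\in[0,1]$. Over problems in which the time derivative of $r$ is $O(N^a)$, for a fixed $a\ge1$, the worst-case error in the objective is $N^{-1/2-\min(\alpha/2,\,2/m)}$ up to logarithmic factors. The worst-case error in the directional derivative is of order $N^{-\alpha/2}$. Sampling therefore has the optimal order for the derivative, and for the objective when $\alpha=0$, but not for the objective when $\alpha>0$. For a Dubins searcher with a smooth, rapidly decaying detection rate and target paths with $s$ bounded derivatives, both worst-case errors are $N^{-(2s+5)+o(1)}$.

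## I. INTRODUCTION

This paper concerns the control of a deterministic system whose cost depends on a random parameter. A running cost $r$ is integrated along the trajectory, a nonlinear function $G$ is applied, and the expectation is minimized. The main example is search for a moving target, where $G(z)=e^{-z}$. Phelps, Royset and Gong [1] replace the expectation by an average over $M$ independent scenarios and prove consistency in the sense of Polak [2]. They treat uncertain dynamics in [3]. The sampled problem takes standard form once each scenario is given a state that accumulates its cost.

Later work quantifies the sampling error. Melnikov and Milz [4] obtain the rate $M^{-1/2}$ for optimal values and a criticality measure, for control-affine systems with a strongly convex regularizer. Javeed and Milz [5] prove a functional central limit theorem; see also [6]. Limits on the selection of scenarios are studied in [7]. These results leave open whether states that do not represent scenarios could do better. For linear systems, the corresponding question is answered by Hankel-norm approximation [8]. Jones and Peet [9] study exact state augmentation for nonadditive costs in discrete time. We know of no earlier sharp bounds for the present problem.

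We allow arbitrary locally Lipschitz dynamics with bounded trajectories, and any continuous terminal cost. Under the assumptions summarized in the abstract, the worst-case errors with $N$ states are as follows.

| Quantity | Sampling | Best standard problem |
|---|---|---|
| Objective, $\alpha=0$ (the setting of [1]) | $N^{-1/2}$ | $N^{-1/2}$ |
| Objective, $\alpha>0$ | $N^{-1/2}$ | $N^{-1/2-\min(\alpha/2,\,2/m)}$, up to logarithms |
| Directional derivative | $N^{-\alpha/2}$ | $N^{-\alpha/2}$ |
| Objective in Dubins search, $s=1$ | $N^{-1/2}$ | $N^{-7+o(1)}$ |

Two obstructions produce the minimum in the second row. One is topological, and uses the Borsuk–Ulam theorem as in the theory of nonlinear widths [10]. The other comes from chattering: a system responds to rapid switching only through finitely many averages, however nonlinear it is. This resembles the reduction of streaming algorithms to linear sketches [11].

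The matching construction repeatedly compresses the accumulated cost. It uses random linear measurements [12], [13] in an iteration modelled on entropy duality [14]. The compressed pieces are combined by merging and reducing [15], and implemented by alternating registers [16]. The search example uses the adjoint principle that doubles the order of a projection error [17].

Our bounds count states. They do not measure the work needed to construct or solve the approximating problem. They also concern uniform error, which is a stronger requirement than epiconvergence.

Section II defines the problem and the errors. Section III constructs approximations, and Section IV proves lower bounds. Section V combines them into the main theorem, and Section VI treats search.

## II. FORMULATION OF THE APPROXIMATION PROBLEM

Let $\Xi\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be compact and convex. Let $H$ be the set of pairs $\eta=(\xi,u)$ with $\xi\in\Xi$ and $u:[0,1]\to U$ measurable. Write $y^\eta=(x^\eta,u)$, where $\dot x^\eta=h(x^\eta,u)$ and $x^\eta(0)=\xi$. Let $(\Omega,\Sigma,P)$ be a probability space.

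**Problem B:** Minimize over $H$ the functional
$$J(\eta)=\mathbb E\,G(z^\eta),\qquad z^\eta(\omega)=\int_0^1 r(y^\eta(t),t,\omega)\,dt. \tag{1}$$

**Assumption 1.** All trajectories remain in a compact convex set $X$, and $h$ is $C^1$ near $Y=X\times U$.

**Assumption 2.** The function $r$ is measurable in $\omega$ and is $C^1$ in $(y,t)$ near $Y\times[0,1]$. On $Y\times[0,1]\times\Omega$ we have $|r|,|r_y|\le L$, and $r_y$ is $L$-Lipschitz in $y$.

**Assumption 3.** The function $G$ is $C^1$. For some $\alpha\in[0,1]$ and all $a,b\in[-L-1,L+1]$,
$$|G'(a)|\le L_G,\qquad |G'(a)-G'(b)|\le L_G|a-b|^\alpha .$$

For $\alpha=0$, these are the regularity conditions of [1], with a convex state set and uniform bounds. Our nonlinear construction also uses a bound in time, on which it depends only logarithmically.

**Assumption 4.** For some $\Lambda\ge1$, we have $|r_t|\le L\Lambda$.

In Sections II–V, the positive constants $c,C$ depend only on $n,m,Y,L,L_G$ and the $C^1$ norm of $h$ on $Y$.

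**Definition 1.** A *standard problem with $N$ states* has a cost on $H$ of the form
$$\hat J(\eta)=F(\zeta(1)),\qquad \dot\zeta=f(\zeta,u,t),\qquad \zeta(0)=\iota(\xi)\in\mathbb R^N .$$
Here $\iota,f,F$ are continuous, $f$ is locally Lipschitz in $\zeta$ uniformly in $(u,t)$, and all trajectories remain in one bounded set.

These data may depend arbitrarily on Problem B and on $N$. A running cost can be included by using one state. Define
$$e_N=\inf_{\hat J}\ \sup_{\eta\in H}|J(\eta)-\hat J(\eta)|,$$
$$e_N'=\inf_{\hat J}\ \sup_{\eta,\eta'\in H}|DJ(\eta;\eta'-\eta)-D\hat J(\eta;\eta'-\eta)|.$$
The infima run over standard problems with $N$ states. In the second, the directional derivatives are required to exist.

Integrating from both ends of a segment to its midpoint bounds the oscillation of $J-\hat J$ by twice the derivative error. After adding a constant to $F$, this gives $e_N\le e_N'$. The derivative error also bounds the error in the optimality function
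$$\theta(\eta)=\inf_{\eta'\in H}\big\{DJ(\eta;\eta'-\eta)+\tfrac12\|\eta'-\eta\|^2\big\},$$
where the norm is that of $\mathbb R^n\times L^2$.

Finally, linearizing the dynamics gives
$$DJ(\eta;\eta'-\eta)=\mathbb E[G'(z^\eta)\,\delta z],\qquad \delta z=\int_0^1r_y(y^\eta(t),t,\cdot)\,\delta y(t)\,dt. \tag{2}$$
The variation $\delta y$ is deterministic, and $|\delta y|\le C$ by Gronwall's inequality.

## III. APPROXIMATION BY STANDARD PROBLEMS

### A. Preliminary Results

For a bounded subset $A$ of a Euclidean space, let $w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, where $g$ is a standard Gaussian vector. We use the following facts from [18].

- Taking a closed convex hull preserves $w$, and $w(A\cup-A)\le2w(A)+\sup_A\|a\|$.
- A Lipschitz map $T$ satisfies $w(T(A))\le\operatorname{Lip}(T)w(A)$, by the Sudakov–Fernique inequality.
- If $\mathcal N(A,t)$ denotes the covering number, then $w(A)\le C\int_0^\infty\sqrt{\log\mathcal N(A,t)}\,dt$. This is Dudley's inequality.
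- Suppose that a function class has width and radius at most $b$ in $L^2$ of every $M$-point empirical measure. By symmetrization, its expected uniform sampling error is at most $Cb/\sqrt M$.

**Proposition 1** ([12]; [18, Theorem 9.4.2]). *For each bounded set $K$ in a Euclidean space and each integer $q\ge1$, there is a linear map $S$ into $\mathbb R^q$ such that*
$$z,z'\in K,\quad Sz=Sz'\quad\Longrightarrow\quad\|z-z'\|\le Cw(K)/\sqrt q .$$

A map with small fibers can be approximately inverted.

**Lemma 1.** *Let $K$ be compact and convex in a normed space, and let $S:K\to\mathbb R^q$ be continuous. Suppose that $Sz=Sz'$ implies $\|z-z'\|<\rho$. Then there is a continuous $\Delta:\mathbb R^q\to K$ with $\|\Delta Sz-z\|\le\rho$ on $K$.*

*Proof.* By compactness, there is $\epsilon>0$ such that $|Sz-Sz'|<\epsilon$ implies $\|z-z'\|<\rho$. Cover $S(K)$ by finitely many open balls of radius $\epsilon$ with centers $Sz_i$. Add the complement of $S(K)$ to the cover, and assign it any $z_0\in K$. For a subordinate partition of unity $(\chi_i)$, take $\Delta=\sum_i\chi_iz_i$. ∎

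Suppose for the moment that $\Omega$ is finite, so that $L^2(P)$ is Euclidean. For an interval $I$, let $K_I$ be the closed convex hull of the vectors
$$|I|^{-1}\int_Ir(y(t),t,\cdot)\,dt,\qquad y:I\to Y\text{ measurable}.$$
Moving the supremum inside the time integral gives
$$w(K_I)\le Lw(Y)\le C. \tag{3}$$
The same argument bounds the width of the set of variations $\delta z$, since $(y,b)\mapsto r_y(y,t,\cdot)b$ is Lipschitz for bounded $b$.

For $0<\epsilon\le1$, let $G_\epsilon$ be the convolution of $G$ with a fixed even mollifier scaled to $[-\epsilon,\epsilon]$. On $[-L,L]$,
$$|G-G_\epsilon|\le C\epsilon^{1+\alpha},\qquad |G'-G_\epsilon'|\le C\epsilon^\alpha,\qquad |G_\epsilon''|\le C\epsilon^{\alpha-1}. \tag{4}$$

The following bounds for sampling use standard arguments.

**Proposition 2.** *Under Assumptions 1–3, sampling $M$ scenarios gives expected uniform errors at most $CM^{-1/2}$ in the objective and $CM^{-\alpha/2}$ in the directional derivative. In particular, $e_{n+M}\le CM^{-1/2}$ and $e'_{n+M}\le CM^{-\alpha/2}$.*

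*Proof.* We may assume $G(0)=0$. By (3), the class $\{G(z^\eta)\}$ has bounded width and radius on every sample, so symmetrization gives the first bound.

For the second, replace $G'$ by $G'_\epsilon$ in (2), at a cost of $C\epsilon^\alpha$. The class $\{G_\epsilon'(z^\eta)\delta z\}$ has width and radius at most $C\epsilon^{\alpha-1}$. Apply symmetrization and take $\epsilon=M^{-1/2}$. ∎

### B. Compression of the Accumulated Cost

Proposition 1 recovers $z^\eta$ from $q$ numbers with error $q^{-1/2}$. To obtain error $1/q$ in a smooth objective, the recovery error must be nearly orthogonal to every possible gradient. We achieve this with nonlinear measurements. For a symmetric set $A$, write $|v|_A=\sup_{a\in A}\langle a,v\rangle$.

**Lemma 2.** *Let $K$ and $A=-A$ be compact convex subsets of a Euclidean space, with widths at most $C$. For each $q\ge2$ there are continuous maps $S:K\to\mathbb R^{q'}$ and $\Delta:\mathbb R^{q'}\to K$, with $q'\le Cq$, such that*
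$$\|\Delta Sz-z\|_*\le C/q\quad(z\in K),\qquad\text{where }\ \|v\|_*=|v|_A+q^{-1/2}\|v\|.$$

*Proof.* Proposition 1 and Lemma 1 give maps $\bar S,\bar\Delta$, using $q$ measurements, such that $v_0=z-\bar\Delta\bar Sz$ has norm at most $\rho_0=Cq^{-1/2}$. Put
$$\rho_j=4^{-j}\rho_0,\qquad \epsilon_j=2^{-j}/q,\qquad A_j=(\rho_j^2/\epsilon_j)A.$$

Suppose that $v_j$ depends continuously on $z$ and $\|v_j\|\le\rho_j$. Let $\pi_j$ be its nearest point in $A_j$. Since $0\in A_j$, both $\pi_j$ and $v_j-\pi_j$ have norm at most $\rho_j$. The variational inequality for the projection gives, for every $a\in A$,
$$(\rho_j^2/\epsilon_j)\langle v_j-\pi_j,a\rangle\le\langle v_j-\pi_j,\pi_j\rangle\le\rho_j^2 .$$
Hence $|v_j-\pi_j|_A\le\epsilon_j$.

Apply Proposition 1 and Lemma 1 to $A_j$, using $\lceil C(\rho_j/\epsilon_j)^2\rceil\le1+C4^{-j}q$ measurements. This gives maps $S_j,\Delta_j$ for which
$$v_{j+1}=\pi_j-\Delta_jS_j\pi_j$$
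has norm at most $\rho_{j+1}$. It again depends continuously on $z$.

Stop at $k=\lceil\log_4q\rceil$, and set $Sz=(\bar Sz,S_0\pi_0,\dots,S_{k-1}\pi_{k-1})$. This map has at most $Cq$ components. Moreover,
$$z=\Big(\bar\Delta\bar Sz+\sum_{j<k}\Delta_jS_j\pi_j\Big)+\sum_{j<k}(v_j-\pi_j)+v_k .$$
The term in parentheses is determined by $Sz$. A symmetric set of bounded width has bounded radius, so the remaining terms have seminorm at most $\sum_j\epsilon_j+C\rho_k\le C/q$.

Thus $Sz=Sz'$ implies $|z-z'|_A\le C/q$. It also implies $\|z-z'\|\le2\rho_0$. Lemma 1, applied with $\|\cdot\|_*$, finishes the proof. ∎

The next lemma supplies the inputs to this compression. The dependence on $m$ enters here, because a control may visit all of $U$ during any time interval.

**Lemma 3.** *Let $\Omega$ be finite, and suppose that Assumptions 1, 2 and 4 hold. For every interval $I\subset[0,1]$ and $q\ge2$, there are a continuous function $\phi_I$ on $Y$ with at most $Cq$ components and a continuous map $\Gamma_I$ into $K_I$ such that, for all $\eta$,*
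$$\Big\|\Gamma_I\Big(\frac1{|I|}\int_I\phi_I(y^\eta)\,dt\Big)-\frac1{|I|}\int_Ir(y^\eta,t,\cdot)\,dt\Big\|\le C\Lambda|I|+Cq^{-1/2-2/m}\sqrt{\log q}.$$

*Proof.* The proof is in the Appendix. ∎

### C. Construction of the Standard Problem

**Lemma 4.** *Under Assumption 1, let $I_1,\dots,I_k$ be consecutive intervals partitioning $[0,1]$. Consider the recursion*
$$a_0=0,\qquad a_i=T_i\Big(a_{i-1},\ |I_i|^{-1}\int_{I_i}\phi_i(y^\eta)\,dt\Big)\in\mathbb R^p,$$
*where $T_i$ and $\phi_i:Y\to\mathbb R^q$ are continuous. For continuous $F$, the functional $F(a_k)$ is a uniform limit of costs of standard problems with $n+q+2p$ states.*

*Proof.* The proof is in the Appendix. ∎

From now on, let
$$\kappa=\tfrac12+\min\big(\tfrac\alpha2,\tfrac2m\big).$$

**Theorem 1.** *Under Assumptions 1–4, we have $e_N\le CN^{-\kappa}\log^3(N\Lambda)$ for all $N\ge2$.*

*Proof.* By Proposition 2, we may replace $P$ by an empirical measure on $N^2$ points, at a cost of $C/N$. Let $\ell=\lceil\log_2(N\Lambda)\rceil$ and $q=\lfloor N/(C_0\ell)\rfloor$, with $C_0$ sufficiently large. If $q<2$, a constant cost satisfies the bound. Otherwise, put $\epsilon=q^{-1/2}$ and $K=K_{[0,1]}$, and let
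$$A=\operatorname{conv}\{\pm\epsilon^{1-\alpha}G_\epsilon'(z):z\in K\}.$$
By (3) and (4), $w(A)\le C$. For each dyadic interval $I$ of length at least $2^{-\ell}$, let $S_I,\Delta_I$ be given by Lemma 2 for $K_I$ and $A$.

On an interval of length $2^{-\ell}$, let $\tilde z_I\in K_I$ be the approximation from Lemma 3, and define the code $c_I=S_I\tilde z_I$. For a longer interval with halves $I',I''$, define
$$c_I=S_I\big(\tfrac12\Delta_{I'}c_{I'}+\tfrac12\Delta_{I''}c_{I''}\big).$$
This is well defined because $K_I=\frac12(K_{I'}+K_{I''})$.

Let $\tilde z\in K$ be the average of the $\tilde z_I$, and put $\hat z=\Delta_{[0,1]}c_{[0,1]}$. Each merge averages the two earlier errors and adds at most $C/q$. Therefore
$$\|\hat z-\tilde z\|_*\le C\ell/q,\qquad \|\tilde z-z^\eta\|\le C/N+Cq^{-1/2-2/m}\sqrt{\log q}.$$
Taylor expansion at $\tilde z$ gives
$$|\mathbb EG_\epsilon(\hat z)-\mathbb EG_\epsilon(\tilde z)|\le C\epsilon^{\alpha-1}\big(|\hat z-\tilde z|_A+\|\hat z-\tilde z\|^2\big)\le C\ell^2q^{-(1+\alpha)/2}.$$
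Together with (4) and the Lipschitz bound on $G$, this yields
$$|\mathbb EG_\epsilon(\hat z)-J(\eta)|\le C\ell^2q^{-\kappa}\le C\ell^3N^{-\kappa}.$$

Process the shortest intervals from left to right, retaining only the codes of the maximal dyadic intervals already completed. There are at most $\ell+1$ such codes. This is a recursion of the form in Lemma 4 with $p\le C\ell q$, and $\mathbb EG_\epsilon(\hat z)$ is a continuous function of its last value. For large $C_0$, Lemma 4 uses at most $N$ states. ∎

## IV. LOWER BOUNDS

The examples in this section have $h=0$, $\Xi=\{0\}$, $U=[-1,1]^m$, finite $\Omega$, and smooth $r$ and $G$. They depend on $N$, but their constants $L,L_G$ depend only on $m$. Fix a smooth $b\ge0$ supported in $(0,1)$ with $\int b=3$.

### A. Antipodal Controls

**Lemma 5.** *If $S:[-1,1]^{2N}\to\mathbb R^N$ is continuous, then $S(a)=S(-a)$ for some $a$ with at least $N$ coordinates equal to $\pm1$.*

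*Proof.* Evaluate the polynomials of degree at most $N$ at $1,\dots,2N$. This gives an $(N+1)$-dimensional space in which every nonzero vector has at least $N$ nonzero coordinates. On its unit sphere, the $N$th largest absolute coordinate has a positive minimum.

Divide by this minimum and clip each coordinate to $[-1,1]$. The resulting map from the $N$-sphere is odd and continuous. Apply the Borsuk–Ulam theorem to its composition with $S$. ∎

**Theorem 2.** *For each $\alpha\in[0,1]$ and $N\ge1$, there is a problem satisfying Assumptions 1–4 with $\Lambda=N$ for which*
$$e_N\ge cN^{-(1+\alpha)/2},\qquad e'_N\ge cN^{-\alpha/2}.$$
*In this problem $G$ is convex and $r$ is linear in $u$. With the same $r$ and $G(z)=e^{-z}$, we have $e_N\ge1/(4N)$.*

*Proof.* Let $d=2N$, let $\omega$ be uniform on $\{\pm1\}^d$, and set
$$r=u_1\Big(\sum_{j=1}^d\omega_j\big[b(3dt-j+1)+b(3dt-d-j+1)\big]+b(3t-2)\Big).$$
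Divide each of the first two thirds of $[0,1]$ into $d$ equal cells. Let $u_1$ equal $a_j$ on the cells of the first third, $a'_j$ on those of the second, and $\gamma$ on the last third. Then
$$z=\gamma+d^{-1}\sum_j\omega_j(a_j+a_j').$$

Given a standard problem, apply Lemma 5 to $a\mapsto\zeta(1/3)$. For the resulting $a$, the controls $(a,a,\gamma)$ and $(-a,a,\gamma)$ have the same cost $\hat J$ for every $\gamma$. Their true costs differ by
$$\mathbb EG(\gamma+2Z)-G(\gamma),\qquad Z=d^{-1}\sum_j\omega_ja_j. \tag{5}$$
Put $\epsilon=N^{-1/2}$. We have $\mathbb EZ^2\ge\epsilon^2/4$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Symmetry and the Paley–Zygmund inequality give $P(Z\ge\epsilon/4)\ge3/32$.

Fix a smooth convex $g$ that vanishes exactly on $(-\infty,0]$ and has bounded first and second derivatives. Then $G(z)=\epsilon^{1+\alpha}g(z/\epsilon)$ satisfies Assumption 3. At $\gamma=0$, the difference (5) is at least $c\epsilon^{1+\alpha}$, and its derivative is at least $c\epsilon^\alpha$. Each discrepancy forces at least half that error at one of the two controls.

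For $G(z)=e^{-z}$, the difference at $\gamma=0$ is $\mathbb E\cosh(2Z)-1\ge1/(2N)$. ∎

### B. Chattering Controls

Let $d$ be a power of two with $2N\le d<4N$, and give $\Omega=\{1,\dots,d\}$ the uniform measure. The rows $W_1,\dots,W_d$ of a Hadamard matrix $W$ form an orthonormal basis of $L^2(P)$.

Let $\nu$ be the least even integer with $2^\nu\ge4d$, and put $k=\nu\log_2d$. Choose vectors $c_\omega\in\{0,1\}^k$ so that any $\nu$ or fewer are linearly independent modulo two. A greedy choice works, since at most $d^{\nu-1}<2^k$ vectors are excluded at each step. Define
$$\varphi_\beta(\omega)=(-1)^{\beta\cdot c_\omega},\qquad\beta\in\{0,1\}^k.$$
For uniform $\beta$, these are $\nu$-wise independent signs, as in [19].

**Lemma 6.** *For every subspace $V\subset\mathbb R^d$ of dimension at least $d/2$, there are vectors $a^\beta\in V\cap[-1,1]^d$, depending measurably on $V$, such that*
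$$2^{-k}\sum_\beta\Big\langle\varphi_\beta,\ \frac1d\sum_ja_j^\beta W_j\Big\rangle_{L^2(P)}\ge\frac1{8\sqrt{\nu d}}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$, and put $v^\beta=\Pi W\varphi_\beta/\sqrt d$. Then $|v^\beta|^2\le d$. By pairwise independence, the average of $|v^\beta|^2$ is $\operatorname{tr}\Pi\ge d/2$.

Each coordinate of $v^\beta$ is a combination of $\nu$-wise independent signs whose squared coefficients sum to at most one. Its $\nu$th moment is therefore at most $\nu^{\nu/2}$. It follows that $|v^\beta|_\infty>2\sqrt\nu$ for at most a fraction $d2^{-\nu}\le1/4$ of the $\beta$.

Set $a^\beta=0$ for those $\beta$, and $a^\beta=v^\beta/(2\sqrt\nu)$ otherwise. In the second case, the inner product equals $|v^\beta|^2/(2\sqrt\nu\,d^{3/2})$. Its average over all $\beta$ is thus at least $(d/2-d/4)/(2\sqrt\nu\,d^{3/2})$. ∎

**Theorem 3.** *For each $N\ge2$, there is a problem satisfying Assumptions 1–4 with $\Lambda=1$, for every $\alpha\in[0,1]$, such that*
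$$e_N\ge cN^{-1/2-2/m}(\log N)^{-5}.$$

*Proof.* Since $e_N$ is nonincreasing, it suffices to treat large $N$. Put $\mu=d^{-2/m}$. Choose $2d$ smooth bumps $\psi_j^\pm$ on $U$ with disjoint supports of diameter comparable to $d^{-1/m}$, and with value $\mu$ at their centers $v_j^\pm$. Their $C^2$ norms can be bounded in terms of $m$. Define
$$r=b(3t)\sum_j\big(\psi_j^+(u)-\psi_j^-(u)\big)W_j(\omega)+\frac{u_1}k\sum_{i=1}^kc_{\omega,i}\,b(3kt-k-i+1),$$
$$G(z)=\lambda^{-2}\sin(\lambda z),\qquad\lambda=\pi k^2 .$$
These data satisfy the assumptions. Setting $u_1=\beta_i$ on the $i$th cell of the second third contributes $k^{-2}\beta\cdot c_\omega$ to $z$. If the first third contributes $z_1$, the true cost is then
$$\lambda^{-2}\,\mathbb E[\varphi_\beta\sin(\lambda z_1)]. \tag{6}$$

Fix a standard problem with $N$ states. For measurable $a:[0,1/3]\to[-1,1]^d$, consider the relaxed control with weights $(1\pm a_j(t))/(2d)$ at $v_j^\pm$. There are ordinary controls with these values whose indicator functions converge weak-$*$ to the weights [20]. By Arzelà–Ascoli and uniqueness, their trajectories converge to the solution of
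$$\dot\zeta=\sum_{j,\pm}\frac{1\pm a_j(t)}{2d}f(\zeta,v_j^\pm,t). \tag{7}$$
Their contributions to $z$ converge to
$$z_1=\mu\int_0^{1/3}b(3t)\,\frac1d\sum_ja_j(t)W_j\,dt,\qquad\|z_1\|\le\mu/\sqrt d .$$

Let $\bar\zeta$ solve (7) for $a=0$, and let
$$V_t=\Big\{a\in\mathbb R^d:\sum_ja_j\big[f(\bar\zeta(t),v_j^+,t)-f(\bar\zeta(t),v_j^-,t)\big]=0\Big\}.$$
This space is measurable in $t$ and has dimension at least $d-N\ge d/2$. Apply Lemma 6 at each time and integrate. For some fixed $\beta$, the function $a^\beta(t)\in V_t$ gives
$$\langle\varphi_\beta,z_1\rangle\ge\mu/(8\sqrt{\nu d}).$$

By the definition of $V_t$, the solution of (7) for $a^\beta$ is again $\bar\zeta$. Continue the ordinary controls approximating $a=0$ and $a=a^\beta$ with the same control encoding $\beta$. Their costs $\hat J$ have the same limit. By (6) and $|\sin x-x|\le x^2/2$, the limits of their true costs differ by at least
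$$\frac{\mu}{8\lambda\sqrt{\nu d}}-\frac{\mu^2}{2d}.$$
Since $\lambda\sqrt\nu=O(\log^{9/2}N)$, the theorem follows. ∎

## V. OPTIMAL RATES FOR PROBLEM B

Fix $n,m$, and fix $L,L_G$ large enough for the examples above. Let $\mathcal P(\alpha,\Lambda)$ consist of the problems satisfying Assumptions 1–4 with $X=[-1,1]^n$, $U=[-1,1]^m$ and $\|h\|_{C^1(Y)}\le1$. The value $\Lambda=\infty$ means that Assumption 4 is omitted.

**Theorem 4.** *Let $N\ge2n$, and take suprema over $\mathcal P(\alpha,\Lambda)$.*

*i) If $N\le\Lambda<\infty$, then*
$$cN^{-\kappa}(\log N)^{-5}\le\sup e_N\le CN^{-\kappa}\log^3(N\Lambda).$$
*When $\alpha\ge4/m$, this holds for all finite $\Lambda\ge1$.*

*ii) If $\alpha=0$ and $N\le\Lambda\le\infty$, then $cN^{-1/2}\le\sup e_N\le CN^{-1/2}$.*

*iii) If $N\le\Lambda\le\infty$, then $cN^{-\alpha/2}\le\sup e'_N\le CN^{-\alpha/2}$.*

*Sampling attains the orders in ii) and iii).*

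*Proof.* Part i) follows from Theorems 1–3. When $\alpha\ge4/m$, its lower bound needs only Theorem 3. Parts ii) and iii) follow from Theorem 2 and Proposition 2 with $M=N-n$. ∎

**Remark 1.** Let $\alpha=1$ and $m\le4$, and let $\Lambda=\varepsilon^{-a}$ for a fixed $a\ge2$. In the worst case, accuracy $\varepsilon$ in the objective takes $\varepsilon^{-1}$ states, up to logarithms. The same accuracy in the derivative takes order $\varepsilon^{-2}$ states.

**Remark 2.** The lower bound in iii) concerns the derivative from which $\theta$ is formed, and does not assert a lower bound for $\theta$ itself. Theorem 1 makes no claim about the stationary points of its approximating problem.

## VI. APPLICATION TO SEARCH FOR A MOVING TARGET

The search model of [1] has more regularity than Problem B. After rescaling the speed and horizon, the searcher obeys
$$\dot p=(\cos x_3,\sin x_3),\qquad\dot x_3=u,\qquad|u|\le\bar u,\qquad p(0)=0,\quad x_3(0)=0.$$
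The cost is (1) with $G(z)=e^{-z}$ and $r=\hat r(p-y_\omega(t))$, where $y_\omega$ is the target path.

Let $\hat r\ge0$ be any nonzero Schwartz function. The Poisson scan rate in [1] is an example. Fix an integer $s\ge1$ and numbers $\bar u,v>0$. We allow every distribution of $C^s$ target paths with $|y_\omega^{(j)}|\le v$ for $1\le j\le s$, with no restriction on the number of random parameters. Constants now depend on $\hat r,s,\bar u,v$.

**Theorem 5.** *For every $\epsilon>0$ and $N\ge5$,*
$$cN^{-(2s+5)}\le\sup e_N\le\sup e_N'\le C_\epsilon N^{-(2s+5)+\epsilon},$$
*where the suprema run over these distributions. For each distribution, one sequence of standard problems satisfies the upper bound uniformly for $J$, $DJ$ and $\theta$. That sequence is consistent in the sense of Polak.*

*Proof of the upper bound.* Fix $\gamma\in(1/(s+3),1)$. Call a family of functions on $\Omega$ *summable* if its members have the form $\sum_ic_i\varphi_i$ with $|c_i|\le\lambda_i$, for fixed functions $|\varphi_i|\le1$ and fixed numbers satisfying $\sum_i\lambda_i^\gamma\le C_\gamma$.

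Multiply $r$ by a smooth cutoff in $p$ equal to one near the unit disc, and expand in a real Fourier series. This gives
$$z^\eta=\sum_k\int_0^1f_k(p(t))\,g_k(t,\omega)\,dt .$$
The $W^{2,\infty}$ norms of $f_k\circ p$ grow polynomially in the frequency. The $C^s$ norms of $g_k(\cdot,\omega)$ decay faster than any power, uniformly in $\omega$.

Let $P_j$ be the orthogonal projection onto piecewise polynomials of degree at most $s$ on $2^j$ equal cells. Put $Q_j=P_j-P_{j-1}$, with $P_{-1}=0$. Then $\int fg=\sum_j\int(Q_jf)(Q_jg)$, and
$$\|Q_jf\|_\infty\le C2^{-2j}\|f\|_{W^{2,\infty}},\qquad\|Q_jg\|_\infty\le C2^{-sj}\|g\|_{C^s}.$$
In the Legendre bases of the cells, level $j$ contributes $(s+1)2^j$ products of size at most $C2^{-(s+3)j}\|f\|_{W^{2,\infty}}\|g\|_{C^s}$. Hence $\{z^\eta\}$ is summable. So is $\{\delta z\}$, because the variations of $p$ are bounded in $W^{2,\infty}$.

Products and finite unions of summable families are summable. Exponentials are also summable, by their monomial expansion and the bound
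$$\prod_i\sum_{k\ge0}(\lambda_i^k/k!)^\gamma\le\exp\Big(C_\gamma\sum_i\lambda_i^\gamma\Big).$$
Thus the functions $z$, $\delta z$, $e^{-z}$ and $e^{-z}\delta z$ belong to one summable family.

Order its bounds decreasingly. Then $\sigma=\sum_{i>q}\lambda_i\le C_\gamma q^{1-1/\gamma}$. Every tail $\sum_{i>q}c_i\varphi_i$ is the image of a vector of norm at most $\sqrt\sigma$ under the operator with columns $\sqrt{\lambda_i}\varphi_i$, $i>q$. This operator has Hilbert–Schmidt norm at most $\sqrt\sigma$.

Let $\Pi$ project $L^2(P)$ onto the span of its first $q$ left singular vectors and $\varphi_1,\dots,\varphi_q$. Every member $\varphi$ of the family satisfies
$$\|\Pi^\perp\varphi\|\le\sigma/\sqrt q\le C_\gamma q^{1/2-1/\gamma}. \tag{8}$$

Choose $\tilde G\in C_c^\infty$ equal to $G$ near the range of $z$, and set $\hat J=\mathbb E\tilde G(\Pi z)$. The coordinates of $\Pi z$ are integrals of running costs, so this is a standard problem with at most $2q+3$ states. Since $\delta z$ is bounded, Taylor expansion gives
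$$J-\hat J=\langle G'(z),\Pi^\perp z\rangle+O(\sigma^2/q),$$
$$DJ-D\hat J=\langle G''(z)\delta z,\Pi^\perp z\rangle+\langle G'(z),\Pi^\perp\delta z\rangle+O(\sigma^2/q).$$
In each inner product we may also apply $\Pi^\perp$ to the first factor. By (8), both errors are at most $C_\gamma q^{1-2/\gamma}$.

Take $q=\lfloor(N-3)/2\rfloor$ and $\gamma$ close to $1/(s+3)$. Uniform convergence to the continuous functions $J$ and $\theta$ implies consistency.

*Proof of the lower bound.* It suffices to treat large $N$. Choose $o\in\mathbb R^2$ and $T\in(0,1/2]$ such that
$$B(t)=\partial_2^2\hat r((t,0)-o)$$
has no zero on $[0,2T]$. Put $d=2(N+1)$. Divide $[0,2T]$ into $2d$ cells of length $\tau=T/d$, with centers $t_i$.

Fix a nonzero odd $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $|\vartheta'|\le\bar u$. On cell $i$, use the heading
$$x_3(t)=\tau a_i\vartheta((t-t_i)/\tau),\qquad|a_i|\le1,$$
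and use zero heading after $2T$. Then $p(t)=(t,0)+O(\tau^2)$, and $p_2=x_3=0$ at the cell ends. Negating $a_1,\dots,a_d$ leaves the path after time $T$ unchanged.

Choose a bump $\chi\in C_c^\infty(-\frac12,\frac12)$, symmetric about a point where $\vartheta''\ne0$, with $\int\vartheta'\chi'\neq0$. Let $\omega_1,\dots,\omega_d$ be independent signs, and put $\omega_{d+j}=\omega_j$. Define
$$y_\omega(t)=o+\Big(0,\ c_0\tau^s\sum_i\omega_i\chi'''((t-t_i)/\tau)\Big),$$
with $c_0>0$ small enough for the derivative bounds.

Cell $i$ contributes $m_i+\omega_i\sigma_i$ to $z$, where $m_i,\sigma_i$ are deterministic. Write $R(t)=\partial_2\hat r(p(t)-o)$. Taylor expansion in the target displacement gives
$$\sigma_i=-c_0\tau^s\int R(t)\chi'''((t-t_i)/\tau)\,dt+O(\tau^{s+4}).$$
Indeed, the cubic term is $O(\tau^{3s+2})$, because $(\chi''')^3$ has zero integral and its coefficient varies by $O(\tau)$ on the cell. The fifth-order remainder is $O(\tau^{5s+1})$.

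On the cell, $\ddot R$ equals a constant plus $B(t_i)u+O(\tau)$. Integrating by parts twice and using $\int\chi'=0$, we obtain
$$\sigma_i=\tau^{s+3}\big(c_1B(t_i)a_i+O(\tau)\big),\qquad c_1\ne0. \tag{9}$$

By independence,
$$\log J=Q+Q'+\sum_{j=1}^d\log(1+\tanh\sigma_j\tanh\sigma_{d+j}),$$
where $Q=\sum_{j\le d}(\log\cosh\sigma_j-m_j)$, and $Q'$ depends only on the path after time $T$.

Given a standard problem, apply Lemma 5 to $(a_1,\dots,a_d)\mapsto(\zeta(T),Q)\in\mathbb R^{N+1}$. Continue both resulting controls $a$ and $-a$ with the same amplitudes $a$ on $[T,2T]$. Their costs $\hat J$ agree. By (9), their values of $\log J$ differ by
$$\tau^{2s+6}\Big(2c_1^2\sum_{j\le d}B(t_j)B(t_{d+j})a_j^2+O(1)\Big)\ge cN^{-(2s+5)}.$$
Since $J\ge e^{-\sup\hat r}$, the lower bound follows. ∎

## VII. CONCLUSIONS

We compared sampling with all standard problems of the same state dimension. Under the regularity assumed in [1], its worst-case order for the objective cannot be improved. When $G'$ is Hölder and the time derivative of $r$ is polynomially bounded, nonlinear dynamics give a better order, limited by antipodal and chattering controls. No such gain is possible for the directional derivative over the same class. In the smooth search model, both errors decay much faster.

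Two cases remain open for the objective when $\alpha>0$: running costs with no bound on the time derivative, and a fixed bound when $\alpha<4/m$.

## APPENDIX

**Proof of Lemma 3.** Freeze the time argument of $r$ at a point of $I$, at a cost of $C\Lambda|I|$, and omit it from the notation. Choose $v_1,\dots,v_q\in U$ and a continuous partition of unity $(\psi_j)$ on $U$, with $\psi_j$ supported within distance $Cq^{-1/m}$ of $v_j$. Write
$$r(x,u,\cdot)=\sum_j\psi_j(u)\big[r(x,v_j,\cdot)+r_u(x,v_j,\cdot)(u-v_j)\big]+R(x,u).$$

The vector $R(x,u)$ is a convex combination of local Taylor remainders. These remainders have norm at most $Cq^{-2/m}$. They form a union of $q$ images of subsets of $Y$ under $C$-Lipschitz maps. By Dudley's inequality, their closed convex hull has width at most $Cq^{-2/m}\sqrt{\log q}$. Proposition 1 and Lemma 1 give a linear map $S$ into $\mathbb R^q$ from which each element of this hull is continuously recovered with error $Cq^{-1/2-2/m}\sqrt{\log q}$.

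Let $\phi_I$ list $x$, the functions $\psi_j(u)$ and $\psi_j(u)(u-v_j)$, and $SR(x,u)$. Since $S$ is linear, the average of $R$ is recovered from the average of $SR$. Replacing $x$ in the brackets by its average costs $C|I|$. The average of the sum is then a continuous function of the other recorded averages.

Add these two approximations and project onto $K_I$, which cannot increase the error. This defines $\Gamma_I$. It extends to all arguments by first projecting the $x$ component onto $X$. ∎

**Proof of Lemma 4.** The recursion has finitely many steps and its values lie in compact sets. Uniformly small perturbations of its steps therefore change the output by a uniformly small amount. In particular, we may assume that $T_i$, $\phi_i$ and $F$ are polynomials.

Use the states $x$, $c\in\mathbb R^q$ and $a,b\in\mathbb R^p$, with the last three initially zero. The state $x$ follows its original equation, with $h$ extended by a cutoff. Divide each $I_i$ into one long phase and two short phases, with the respective equations
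$$\dot c=|I_i|^{-1}\chi(t)\phi_i(x,u);$$
$$\dot b=\lambda(t)\big(T_i(a,c)-b\big);$$
$$\dot a=\lambda(t)(b-a),\qquad\dot c=-\lambda(t)c.$$
Registers not listed in a phase are constant. The functions $0\le\chi\le1$ and $\lambda\ge0$ are smooth and supported in the interiors of the respective phases.

Each equation is linear in the register being changed, so all trajectories exist and are uniformly bounded. Let $\chi$ tend to one in $L^1(I_i)$, and let the integral of $\lambda$ over each short phase tend to infinity. In the limit, the first phase records the required average in $c$. The second writes $T_i(a,c)$ into $b$. The third copies $b$ into $a$ and clears $c$.

By induction on $i$, the register $a$ at the end of $I_i$ converges to $a_i$, uniformly in $\eta$. Take $F(a(1))$ as the cost. ∎

## REFERENCES

[1] C. Phelps, J. O. Royset and Q. Gong, "Sample average approximations in optimal control of uncertain systems," *Proc. IEEE Conf. Decision and Control*, 2013.

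[2] E. Polak, *Optimization: Algorithms and Consistent Approximations*. Springer, 1997.

[3] C. Phelps, J. O. Royset and Q. Gong, "Optimal control of uncertain systems using sample average approximations," *SIAM J. Control Optim.*, vol. 54, 2016.

[4] O. Melnikov and J. Milz, "Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems," arXiv:2407.18182.

[5] A. Javeed and J. Milz, "Statistical inference for scenario-based dynamic optimization under uncertainty," arXiv:2607.14965.

[6] M. S. Aronna, J. M. Machado and O. Sierra Fonseca, "Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics," arXiv:2611.21831.

[7] N. Rujeerapaiboon, K. Schindler, D. Kuhn and W. Wiesemann, "Scenario reduction revisited: Fundamental limits and guarantees," arXiv:1701.04072.

[8] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

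[9] M. Jones and M. M. Peet, "Extensions of the dynamic programming framework: Battery scheduling, demand charges, and renewable integration," *IEEE Trans. Automat. Control*, vol. 66, 2021.

[10] R. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[11] Y. Li, H. L. Nguyen and D. P. Woodruff, "Turnstile streaming algorithms might as well be linear sketches," *Proc. ACM Symp. Theory of Computing*, 2014.

[12] A. Pajor and N. Tomczak-Jaegermann, "Subspaces of small codimension of finite-dimensional Banach spaces," *Proc. Amer. Math. Soc.*, vol. 97, 1986.

[13] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, vol. 22, 2022.

[14] N. Tomczak-Jaegermann, "Dualité des nombres d'entropie pour des opérateurs à valeurs dans un espace de Hilbert," *C. R. Acad. Sci. Paris*, vol. 305, 1987.

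[15] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[16] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[17] N. A. Pierce and M. B. Giles, "Adjoint recovery of superconvergent functionals from PDE approximations," *SIAM Rev.*, vol. 42, 2000.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] N. Alon, L. Babai and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

[20] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.
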